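# Learning the bias: exact minimax estimation and forecasting of the first derivative over Hölder and $L_q$-Sobolev balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-averaged squared error of estimating the first derivative of a regression function from equally spaced data, using observations only up to a prescribed lag. This covers real-time estimation, two-sided estimation and forecasting. The mean function has its derivative of integer order $\beta\ge2$ bounded in $L_q$, $1\le q\le\infty$, and the lag is measured in units of the minimax window length. For Gaussian errors we determine the asymptotic minimax risk, including its constant, when $q>6/(2\beta+1)$ for nonnegative lags and when $q>2$ for forecasts. Neither threshold can be lowered. The constant is given by a variational formula: it is the largest filtering error of a stationary random curve under a moment constraint. One estimator attains it without knowing $\beta$, $q$, the radius of the ball or the error variance. It adds to a local polynomial fit a nonlinear bias correction learned from the data. On Hölder balls and at nonnegative lags, every linear estimator has a strictly larger constant.

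**Keywords:** Boundary problem; Empirical Bayes; Equally spaced design; Exact minimax constant; Nonparametric derivative estimation

## 1. Introduction

Suppose that a curve is recorded with noise at equal intervals of time,
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}$$
The errors are independent, identically distributed and sub-Gaussian, with mean zero and variance $\sigma^2>0$. The target is $\theta_i=m'(x_i)$.

An estimator $f=(f_i)$ has *lag* $d$ if $f_i$ depends only on $\{Y_j:j\le i+d\}$. Lag zero puts $x_i$ at the boundary of the available data. A positive lag gives an asymmetric two-sided estimate, $d\ge n$ gives the usual interior estimate, and a negative lag gives a forecast. The loss is
$$L(f)=\frac1n\sum_{i\in I_n}(f_i-\theta_i)^2,\qquad I_n=\Big\{i:\ \frac n{\log n}\le i\le n-\frac n{\log n}\Big\}.$$
Some trimming is needed, because the first few slopes cannot be estimated from the past with bounded risk.

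Wang et al. [1] treat interior, boundary and outside points by local polynomial regression. They lower the bias by raising the degree, and they ask which level of bias reduction performs best. Behind this lies a more basic question. How small can the error be at a given lag, among all estimators, and can that value be reached without knowing the smoothness of $m$?

Several parts of the answer are known. Cheng et al. [2] showed that local polynomials are optimal at the boundary among linear estimators over Taylor-remainder classes. For two-sided estimation over $L_2$-Sobolev balls, Pinsker [3] found the exact minimax constant, and Efromovich [4] attained it adaptively for derivatives. Donoho and Johnstone [5] and Zhang [6] obtained exact constants and exact adaptation over Besov bodies. Those sets are defined through wavelet coefficients, so their constants do not transfer to balls defined by a derivative.

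For real-time estimation, Chow et al. [7] and Khasminskii and Liptser [8] obtained optimal rates. Baby and Wang [9] obtained rates up to logarithms for forecasting sequences of bounded variation. Data-driven windows for derivatives were proposed by Charnigo et al. [10] and, for causal filters, by Murin and Ercan [11]. We know of no exact constant for this loss over Hölder balls, or over $L_q$-Sobolev balls with $q\ne2$, at any lag.

We answer the question for Gaussian errors over the balls
$$\mathcal W=\mathcal W(\beta,q,Q)=\{m:\ m^{(\beta-1)}\text{ absolutely continuous},\ \|m^{(\beta)}\|_{L_q[0,1]}\le Q\},$$
where $\beta\ge2$ is an integer and $1\le q\le\infty$. The case $q=\infty$ is the Hölder ball. Put
$$\ell=\ell_n=\big\lceil(\sigma^2/Q^2)^{1/(2\beta+1)}n^{2\beta/(2\beta+1)}\big\rceil,\qquad R_n=\frac{\sigma^2n^2}{\ell^3}\sim Q^{\frac6{2\beta+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2\beta-2}{2\beta+1}}.$$
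The parameters $\beta,q,Q$ and the error law are fixed, and the lag $d=d_n$ satisfies the following condition.

**Condition A.** We have $d_n/\ell_n\to\kappa\in(-\infty,\infty]$. Moreover, either $q>2$, or $q>6/(2\beta+1)$ and $d_n\ge0$ for all $n$.

For nonnegative lags this allows every $q\ge1$ when $\beta\ge3$, and every $q>6/5$ when $\beta=2$. Under Condition A we prove that the minimax risk is $\{C_\kappa(\beta,q)+o(1)\}R_n$, with the constant defined in (7). It is attained by an estimator that depends only on $n$ and $d$. For $q=\infty$ and $\kappa\ge0$, no nonrandom choice of degree, kernel and window attains it.

Several ideas are borrowed. Competing with a Bayes rule for the empirical distribution of the unknown parameters goes back to Robbins [12]. Weissman et al. [13] did this sequentially for finite alphabets, using estimated losses. We also use rescaling as in [14], local window selection [15,16], level-dependent thresholds [17], and exponential weights [18] with a heavily weighted default [19].

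Section 2 constructs the estimator. Section 3 gives its risk and the matching lower bound. Section 4 compares it with linear estimators, and Section 5 discusses limitations. The proofs are in the Appendices.

## 2. Derivative learning with a nonlinear bias correction

Let $\nu=\lceil\log n\rceil$. Observations whose index is a multiple of $\nu$ are *reserved*, and the others are *training* observations. Write
$$d^-=\max(-d,0),\qquad a(k)=nk^{-3/2},\qquad [x]_\rho=\max\{-\rho,\min(x,\rho)\}.$$
For the finitely many $n$ at which the construction is undefined, the estimator is set to zero.

### 2.1. Local polynomial estimators

For each degree $p$ there is a constant $A_p\ge p+3$, nondecreasing in $p$, with the following property. Fit a polynomial of degree $p$ by least squares to at least one third of $k\ge A_p$ consecutive observations. Evaluate its derivative at a point $x_i$ within $k$ steps of this window. Then all weights are at most $A_pn/k^2$ in absolute value. This holds because a polynomial with normalized coefficients is small only on a few short intervals, so the rescaled Gram matrix is bounded below.

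By Taylor's formula, if $p\ge\beta-1$, then
$$|\text{bias}|\le2A_p(k/n)^{\beta-2}\int_{\mathcal J}|m^{(\beta)}|,\qquad\sum(\text{weights})^2\le A_p^2\,a(k)^2. \tag{2}$$
Here $\mathcal J$ is the smallest interval containing $x_i$ and the window.

Given $K\ge\max(A_p,d^-)$, let $K_r=\lfloor2^{-r}K\rfloor$ for $r=0,\dots,\bar r$, where $\bar r$ is the last index with $K_r\ge\max(A_p,d^-)$. Let $D_{ir}$ be the estimate of $\theta_i$ from the training observations among the $K_r$ indices ending at $i-d^-$. Start from $D_{i0}$ and project successively, for $r=1,\dots,\bar r$, onto
$$[D_{ir}-w_r,\ D_{ir}+w_r],\qquad w_r=(r+1)A_p\,a(K_r).$$
Call the result $D_i^{K,p}$. Let $p_n$ be the largest $p$ with $A_p\le\log n$, so that $p_n\to\infty$. Our initial estimator is $f^{(0)}=D^{K,p_n}$ with $K=\lfloor n/(2\log n)\rfloor$.

### 2.2. Nonlinear debiased estimators

A *rule* consists of integers $p\ge s\ge2$ and $M\ge1$, rational numbers $u<v$, and a polynomial $\Phi$ in $p-s+1$ variables with rational coefficients.

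To apply a rule at scale $k$, put $t=(j-i)/k$. Fit $\sum_{r=0}^p\hat c_rt^r$ by least squares to the points $(t,\sqrt k\,Y_j)$, over training indices $j$ with $u\le t\le v$. Set
$$g_i^0=a(k)\{\hat c_1+\Phi(\hat c_s,\dots,\hat c_p)\}. \tag{3}$$
With $\Phi=0$ this is an ordinary local polynomial estimator. In general, $\Phi$ corrects it by a nonlinear function of the fitted high-order coefficients. Let $g_i$ be the projection of $g_i^0$ onto the interval with centre $D_i^{K,s-1}$ and radius $Ma(k)$, where $K=\max(k,d^-)$.

Fix an enumeration of the rules. The library $\mathcal G_n$ contains $f^{(0)}$ and the estimators given by the first $n-1$ rules at all scales $k\le n$. We keep only those with $vk\le d$ that are well defined on $I_n$. Thus $|\mathcal G_n|\le n^2$, and every member has lag $d$ and uses only training observations.

### 2.3. Selection of tuning parameters

The derivative is never observed, so losses must be estimated, and the right resolution for doing this is unknown. We therefore improve $f^{(0)}$ in stages. Put $\Lambda=\exp\sqrt{\log n}$ and
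$$\rho_j=\Lambda^jn^{-1/2},\qquad k_j=\big\lceil\{n/(\Lambda^6\rho_j)\}^{2/3}\big\rceil,\qquad\eta_j=\Lambda^5\rho_j^{-2}\log n,$$
for $j=1,\dots,J$, where $J$ is the last index with $\rho_J\le1$.

At stage $j$, split $I_n$ into blocks of consecutive indices, with lengths in $[k_j,2k_j)$, refining the partition of stage $j-1$. In each block $B$, fit a polynomial of degree $p_n$ to the reserved observations, and let $Z_i$ be its derivative at $x_i$. For $g\in\mathcal G_n$, define the correction and its estimated gain by
$$c_i(g)=[g_i-f_i^{(j-1)}]_{\rho_j},\qquad\Gamma_B(g)=\frac1n\sum_{i\in B}\Big\{2c_i(g)\,[Z_i-f_i^{(j-1)}]_{\Lambda^7\rho_j}-c_i(g)^2\Big\}.$$
Let $S_B(g)$ be the sum of $\Gamma_{B'}(g)$ over earlier blocks $B'$ with $\max B'\le\min B+d$. For $i\in B$, set
$$f_i^{(j)}=f_i^{(j-1)}+\sum_g\pi_B(g)c_i(g),\qquad\pi_B(g)=\frac{e^{\eta_jS_B(g)}}{n^4+\sum_{g'}e^{\eta_jS_B(g')}}. \tag{4}$$
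The final estimator is $\hat f=f^{(J)}$, which has lag $d$.

The early stages are too small to do harm. One stage has the right resolution and finds the best correction. The term $n^4$ keeps the much later stages inactive.

**Theorem 1.** *Under model (1) and Condition A,*
$$\sup_{m\in\mathcal W}\Big\{\mathrm EL(\hat f)-\min_{g\in\mathcal G_n}\mathrm EL(g)\Big\}\le o(R_n).$$

The proof is given in Appendices A and B.

## 3. Exact risk for interior, boundary and outside points

### 3.1. The limiting problem

Let $\Pi$ be the space of polynomials of degree less than $\beta$. A *shape* is an element of $\mathcal F=C^1(\mathbb R)/\Pi$, with the topology of $C^1$ convergence on compact sets. For a shift-invariant law $\mu$ on $\mathcal F$, put
$$\|\mu\|_q=\Big(\mathrm E\int_0^1|F^{(\beta)}|^q\Big)^{1/q},\qquad F\sim\mu.$$
For $q=\infty$ we take the essential supremum. For $q=1$ we allow $F^{(\beta)}$ to be a measure and use its total variation.

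Observe $\mathrm dX=F\,\mathrm du+\mathrm dW$ on $(-\infty,\kappa)$, where $W$ is a Brownian motion independent of $F$. Write $X(\varphi)=\int\varphi\,\mathrm dX$. All test functions are square integrable with compact support in $(-\infty,\kappa)$.

If $\varphi$ is orthogonal to $\Pi$, we call $X(\varphi)$ a *contrast*. Let $\mathcal X$ be the $\sigma$-field generated by the contrasts. Call $\psi$ a *kernel* if $\int\psi P=P'(0)$ for all $P\in\Pi$. An *equivariant estimator* has the form
$$T=X(\psi)+S,\qquad\psi\text{ a kernel},\quad S\ \mathcal X\text{-measurable}. \tag{5}$$
Its error $T-F'(0)$ does not depend on the representative of $F$. Two kernels differ by a contrast, so $\psi$ may be fixed in advance. Define
$$V_\kappa(\mu)=\inf_T\mathrm E\{T-F'(0)\}^2, \tag{6}$$
$$C_\kappa(\beta,q)=\sup\{V_\kappa(\mu):\ \mu\text{ shift-invariant},\ \|\mu\|_q\le1\}. \tag{7}$$
Thus $V_\kappa(\mu)$ is the error of the best equivariant filter, linear or not, designed with knowledge of $\mu$.

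### 3.2. Risk along a sequence of mean functions

Extend $m\in\mathcal W$ to the real line by its Taylor polynomials of degree $\beta-1$ at $0$ and $1$. Let $\mu_n(m)$ be the law of the shape
$$F_n(u)=\sigma^{-1}\sqrt\ell\;m\{(i+u\ell)/n\},\qquad i\text{ uniform on }I_n.$$
This law records how often each local pattern occurs in $m$. Note that $\theta_i=R_n^{1/2}F_n'(0)$.

**Theorem 2.** *Assume model (1) and Condition A. If $m_n\in\mathcal W$ and $\mu_n(m_n)\to\mu$ weakly, then*
$$\limsup_{n\to\infty}R_n^{-1}\mathrm E_{m_n}L(\hat f)\le V_\kappa(\mu).$$

The proof is in Appendix C. The estimator therefore does as well as an oracle that is told the distribution of local patterns. The result matters most for functions that oscillate on the scale of the window, since these determine the minimax risk.

### 3.3. The minimax risk

**Theorem 3.** *Assume model (1) and $d_n/\ell_n\to\kappa\in(-\infty,\infty]$.*

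*(a) Under Condition A, we have $0<C_\kappa(\beta,q)<\infty$ and*
$$\limsup_{n\to\infty}\ R_n^{-1}\sup_{m\in\mathcal W}\mathrm EL(\hat f)\le C_\kappa(\beta,q).$$

*(b) If the errors are Gaussian, then for every $1\le q\le\infty$,*
$$\liminf_{n\to\infty}\ R_n^{-1}\inf_f\sup_{m\in\mathcal W}\mathrm EL(f)\ge C_\kappa(\beta,q),$$
*where the infimum is over all estimators with lag $d_n$.*

*(c) If $q<6/(2\beta+1)$, or if $\kappa<0$ and $q<2$, then $C_\kappa(\beta,q)=\infty$.*

The proof is in Appendix D. For Gaussian errors, parts (a) and (b) identify the exact minimax risk. They show that $\hat f$ attains it simultaneously for all $(\beta,q,Q,\sigma)$ satisfying Condition A. By part (c), even the rate $R_n$ is unattainable below the two thresholds on $q$.

## 4. Comparison with linear estimators

Call an estimator *linear* if $f_i=\sum_jw_{ij}Y_j$ with nonrandom weights. This includes local polynomials of any degree, kernel and window, even when these depend on $i$, $n$, $\beta$, $Q$ and $\sigma$.

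**Theorem 4.** *Assume model (1), $q=\infty$ and $d_n/\ell_n\to\kappa\in[0,\infty]$. Then*
$$\liminf_{n\to\infty}\ R_n^{-1}\inf_{f\text{ linear}}\ \sup_{m\in\mathcal W}\mathrm EL(f)>C_\kappa(\beta,\infty),$$
*where the infimum is over linear estimators with lag $d_n$.*

The proof is in Appendix E. On the Hölder ball, then, $\hat f$ has a strictly smaller asymptotic maximum risk than every fixed level of linear bias reduction, however well that level is tuned to the class.

## 5. Discussion

We have identified the best attainable accuracy for estimating and forecasting the first derivative, and shown that it can be reached by learning the bias correction from the data.

The results have limits. The constant (7) is characterized but not evaluated in closed form. The estimator is a theoretical construction, and we make no claim about its performance in moderate samples. We have not treated noninteger smoothness or dependent errors. Also left open are the critical cases $(\beta,q)=(2,6/5)$ and, for forecasts, $q=2$, as well as negative lags of order $o(\ell_n)$ when $q\le2$. For non-Gaussian errors we prove only the upper bounds and Theorem 4.

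## Appendix A. The locally adaptive estimator

Throughout, $a=a(\ell)$, so that $R_n=\sigma^2a^2$ and $Q(\ell/n)^{\beta-1}\sim\sigma a$. Constants $C,c>0$ do not depend on $n$ or on $m\in\mathcal W$, and $n$ is large.

**Lemma A.** *Assume Condition A. There is $\gamma>2$ with the following property. Let $p\ge\beta-1$, $A_p\le\log n$ and $\max(\ell,d^-)\le K\le n/(2\log n)$. Let $r_0$ be the last index with $K_{r_0}\ge\max(\ell,d^-)$, and put $\xi_{ir}=D_{ir}-\mathrm ED_{ir}$. Then*
$$|D_i^{K,p}-\theta_i|\le U_i+U_i',\qquad U_i'=\max_{r\ge r_0}(|\xi_{ir}|-w_r/2)_+,$$
*where $U_i$ is nonrandom and*
$$\frac1n\sum_{i\in I_n}U_i^\gamma\le\{CA_p(r_0+1)a\}^\gamma,\qquad\mathrm E(U_i')^\gamma\le(CA_pa)^\gamma.$$

*Proof.* We may assume $q<\infty$, since the Hölder ball lies in every other ball. Choose $2<\gamma<q(2\beta+1)/3$, with $\gamma\le q$ if $q>2$.

Let $b_{ir}=|\mathrm ED_{ir}-\theta_i|$ and $t=r-r_0\ge0$. Then $K_r\asymp\ell2^{-t}$, so (2) and Jensen's inequality give
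$$\frac1n\sum_ib_{ir}^q\le\{CA_pa\,2^{-t(\beta-1)}\}^q. \tag{A.1}$$
Also,
$$cA_pa\,2^{3t/2}\le w_r\le CA_p(r_0+1)(t+1)a\,2^{3t/2}.$$
By Markov's inequality, at most $Cn2^{-tq(\beta+1/2)}$ indices $i$ have $b_{ir}>w_r/2$.

After projection $r$, the error is at most $|D_{ir}-\theta_i|+w_r$. A later projection $r'$ either does not increase the error or leaves it at most $(|D_{ir'}-\theta_i|-w_{r'})_+$.

Let $r(i)$ be the smallest index in $[r_0,\bar r]$ such that $b_{ir}\le w_r/2$ for all $r\ge r(i)$. If it exists, the final error is at most $2w_{r(i)}+U_i'$, and we put $U_i=2w_{r(i)}$. Since $r(i)=r+1>r_0$ implies $b_{ir}>w_r/2$, the bound on $U_i$ follows from
$$\sum_{t\ge0}(t+2)^\gamma\,2^{3t\gamma/2-tq(\beta+1/2)}<\infty.$$

If $r(i)$ does not exist, then $b_{i\bar r}>w_{\bar r}/2$, and the error is at most $4b_{i\bar r}+U_i'$. For $d\ge0$ this cannot happen, because $b_{i\bar r}\le CA_p$ while $w_{\bar r}\ge cA_pn/(\log n)^{3/2}$. For $d<0$ we have $\gamma\le q$, so (A.1) controls $U_i=4b_{i\bar r}$.

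Finally, sub-Gaussian tails give
$$\mathrm E(U_i')^\gamma\le C\sum_{r\ge r_0}\{A_pa(K_r)\}^\gamma e^{-c(r+1)^2}\le(CA_pa)^\gamma.\qquad\square$$

## Appendix B. Proof of Theorem 1

Write $x\lesssim y$ if $x\le C(\log n)^Cy$. Note that $\Lambda=n^{o(1)}$, and that $\Lambda$ exceeds every power of $\log n$. Let $j_*$ be the first index with $\rho_j\ge\Lambda a$. Then $1<j_*<J$ and $\rho_{j_*}<\Lambda^2a$.

*Step 1: accuracy of the estimated gains.* Fix $j\ge j_*$, drop the subscript $j$, and write $f=f^{(j-1)}$. We have
$$a(k)\le\Lambda^6\rho,\qquad k/\ell\le C\Lambda^{-14/3},\qquad k/n\le Cn^{-1/(2\beta+1)}.$$
Decompose $Z_i=\theta_i+b_i+\xi_i$ into target, bias and noise. Apply (2) to the reserved design, whose spacing is $\nu/n$. This shows that $\xi_i$ is sub-Gaussian with scale $\lesssim\Lambda^6\rho$, and that
$$\frac1n\sum_i|b_i|\lesssim(k/n)^{\beta-1}\lesssim a\Lambda^{-14/3}.$$

Let $c$ denote any one of the sequences $c(g)$, or the applied correction $f^{(j)}-f$. The partitions are nested. Hence on a block $B$, the sequence $c$ depends only on training observations and on reserved observations before $B$. The block sums $n^{-1}\sum_{i\in B}c_i\xi_i$ are therefore martingale differences, conditionally sub-Gaussian with scale $\lesssim\Lambda^6\rho^2k/n$.

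Let $\mathcal E$ be the event on which the following three statements hold.

1. For $f^{(0)}$, all $U_i'$ vanish.
2. For all $j\ge j_*$ and all $i$, we have $|\xi_i|\le\Lambda^7\rho/2$.
3. For all $j\ge j_*$, all $c$ and every initial run of blocks, $|n^{-1}\sum c_i\xi_i|\le\Lambda^7\rho^2(k/n)^{1/2}$.

For $f^{(0)}$ we have $r_0\asymp\log n$. A union bound now shows that $\mathrm P(\mathcal E^c)$ is smaller than every power of $1/n$. Until Step 5 we work on $\mathcal E$. By Lemma A,
$$\frac1n\sum_i|f_i^{(0)}-\theta_i|^\gamma\lesssim a^\gamma,\qquad L(f^{(0)})\lesssim a^2. \tag{B.1}$$

Put $x_i^*=\theta_i-f_i+b_i$. Clipping changes $Z_i-f_i$ by at most
$$|x_i^*|\,1\{|x_i^*|>\Lambda^7\rho/2\}\le2|b_i|+8(\theta_i-f_i)^2/(\Lambda^7\rho).$$
So replacing $[Z_i-f_i]_{\Lambda^7\rho}$ by $\theta_i-f_i$ in the estimated gain changes it by at most
$$\Delta\lesssim\rho a\Lambda^{-14/3}+\Lambda^{-7}L(f)+\Lambda^7\rho^2(k/n)^{1/2}. \tag{B.2}$$
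This holds for every $c$ and every initial run of blocks. After the replacement, the gain of $c(g)$ is exactly the reduction in squared error from adding $c(g)$ to $f$.

*Step 2: exponential weights.* Let $j\in\{j_*,j_*+1\}$, so that $\rho<\Lambda^3a$. Put $\tau=\rho^2/\Lambda^5=\eta^{-1}\log n$. We have $|\Gamma_B(g)|\le G:=6\Lambda^7\rho^2k/n$, and there are at most $n/k$ blocks.

Suppose first that $S_B$ includes all earlier blocks. Apply Hoeffding's lemma to the successive ratios of the denominators in (4), and telescope:
$$\sum_B\sum_g\pi_B(g)\Gamma_B(g)\ge\frac1\eta\log\frac{n^4+\sum_g\exp\{\eta\sum_B\Gamma_B(g)\}}{n^4+|\mathcal G_n|}-\frac{\eta G^2n}{2k}.$$
The logarithm is at least $-n^{-2}$. For every $g$, it is also at least $\eta\sum_B\Gamma_B(g)-5\log n$.

In general, $S_B$ omits at most $1+d^-/k=n^{o(1)}$ blocks. This changes the weight vector by at most $n^{o(1)}\eta G$ in $\ell_1$. The total remainder is therefore
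$$n^{o(1)}\eta G^2n/k=n^{o(1)}\rho^2k/n=o(a^2).$$
By convexity of the square and (B.2), for every $g\in\mathcal G_n$,
$$L(f^{(j)})\le\min\{L(f),\ L(f+c(g))+5\tau\}+2\Delta+o(a^2). \tag{B.3}$$

*Step 3: stages $j_*$ and $j_*+1$.* At stage $j_*$, all earlier corrections together satisfy
$$|f_i-f_i^{(0)}|\le2\rho/\Lambda\le2\Lambda a.$$
Thus $L(f)\lesssim\Lambda^2a^2$, and both $\Delta$ and $\tau$ are $o(a^2)$.

The number $f_i+c_i(g)$ is the projection of $g_i$ onto $[f_i-\rho,f_i+\rho]$. If $|f_i^{(0)}-\theta_i|\le\rho/2$, this interval contains $\theta_i$, so the projection does not increase the error. Otherwise the error after projection is at most $4|f_i^{(0)}-\theta_i|$. By (B.1), these exceptional indices contribute $\lesssim\Lambda^{2-\gamma}a^2=o(a^2)$. Hence (B.3) gives
$$L(f^{(j_*)})\le\min_gL(g)+o(a^2). \tag{B.4}$$

Since $f^{(0)}\in\mathcal G_n$, it follows that $L(f^{(j_*)})\lesssim a^2$. At stage $j_*+1$ we again have $\Delta=o(a^2)$. The first term of the minimum in (B.3) shows that (B.4) also holds for $f^{(j_*+1)}$.

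*Step 4: later stages.* For $j\ge j_*+2$ we have $\rho\ge\Lambda^3a$, and so $\tau=\rho^2/\Lambda^5\ge\Lambda a^2$. Suppose that $L(f)\lesssim a^2$. The true gain on any run of blocks is at most $L(f)$, so (B.2) gives
$$S_B(g)\le L(f)+\Delta\le\tau.$$
Then $\sum_g\pi_B(g)\le n^2\cdot n/n^4=1/n$, and this stage moves each estimate by at most $1/n$. By induction,
$$\max_i|\hat f_i-f_i^{(j_*+1)}|\le J/n.$$
Therefore (B.4) holds for $\hat f$.

*Step 5: the complementary event.* We always have $|\hat f_i-f_i^{(0)}|\le2$. Lemma A and Hölder's inequality give $\mathrm E\{L(\hat f)1_{\mathcal E^c}\}=o(a^2)$. Taking expectations in (B.4) completes the proof. $\square$

## Appendix C. Proof of Theorem 2

Assume that $V_\kappa(\mu)<\infty$. Fix $\varepsilon>0$ and an integer $M$. Choose an equivariant $T$ with risk at most $V_\kappa(\mu)+\varepsilon$.

*Approximation by a rule.* Fit a polynomial of degree $p\ge\beta$ to $\mathrm dX$ on a rational window $[u,v]\subset(-\infty,\kappa)$, and denote its coefficients by $\hat c_r$. We claim that $T$ is a limit in probability of estimators of the form
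$$T'=\hat c_1+\Phi(\hat c_\beta,\dots,\hat c_p),\qquad\Phi\text{ a polynomial}. \tag{C.1}$$

The windows increase to $(-\infty,\kappa)$. We may therefore assume that the kernel and the contrasts in (5) all belong to one window. Write $T$ as the slope of the fit of degree $\beta-1$ on this window, plus a function of the window's contrasts.

The variables $\hat c_\beta,\dots,\hat c_p$ span the contrasts whose test functions are polynomials of degree at most $p$ on the window. As $p\to\infty$, they generate all contrasts in the window. The slopes of the fits of degrees $p$ and $\beta-1$ differ by a linear combination of these variables. Finally, a measurable function of finitely many random variables is a limit in probability of polynomials in them. This proves the claim.

We can thus choose $T'$ of the form (C.1) with
$$\mathrm E\min[\{T'-F'(0)\}^2,\ 4M^2/\sigma^2]\le V_\kappa(\mu)+2\varepsilon. \tag{C.2}$$
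After a small perturbation, the polynomial $x\mapsto\sigma\Phi(x/\sigma)$ has rational coefficients. Use it in (3), with $s=\beta$, $k=\ell$ and radius $M$. Since $v<\kappa$, the resulting estimator $g$ belongs to $\mathcal G_n$ for large $n$.

*Convergence.* The error $g_i^0-\theta_i$ is unchanged when an element of $\Pi$ is added to $m$. We may therefore represent each shape by the function orthogonal to $\Pi$ on $[-1,1]$. With these representatives, $F_n$ converges in law to $F$ in $C^1$ on compact sets.

The proportion of training indices tends to one. The Gram matrices and the signal parts of the fitted coefficients consequently converge as Riemann sums. The noise parts converge to their Gaussian counterparts by Lindeberg's theorem, uniformly in $i$. Thus, for $i$ uniform on $I_n$,
$$R_n^{-1/2}(g_i^0-\theta_i)\ \xrightarrow{d}\ T'-F'(0). \tag{C.3}$$

*Large errors.* Put $e_i=|D_i^{K,\beta-1}-\theta_i|$, with $K=\max(\ell,d^-)$. By the definition of $g$,
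$$(g_i-\theta_i)^2\le\min\{(g_i^0-\theta_i)^2,\ 4M^2a^2\}+4e_i^2\,1\{e_i>Ma\}.$$
Lemma A applies with $r_0=0$. It shows that the last term has average expectation at most $Ca^2M^{2-\gamma}$. With (C.2) and (C.3), this gives
$$\limsup_n R_n^{-1}\mathrm EL(g)\le V_\kappa(\mu)+2\varepsilon+CM^{2-\gamma}.$$
Apply Theorem 1, and then let $M\to\infty$ and $\varepsilon\to0$. $\square$

## Appendix D. Proof of Theorem 3

### D.1. The upper bound

Choose $m_n\in\mathcal W$ whose risk is within $o(R_n)$ of the supremum. Since $\sigma^{-1}\sqrt\ell(\ell/n)^\beta\to1/Q$, for each fixed $t>0$ we have
$$\mathrm E\int_{-t}^t|F_n^{(\beta)}|^q\le2t+o(1).$$
For $q=\infty$, the corresponding bound is $\|F_n^{(\beta)}\|_\infty\le1+o(1)$.

Condition A implies $\beta-1/q>1$. Sets on which this seminorm is bounded are therefore precompact in $C^1[-t,t]/\Pi$, and the laws $\mu_n(m_n)$ are tight.

Shifting the uniform index by $O(\ell)$ changes its law by $O(\ell/n)$ in total variation. Hence every limit law $\mu$ is shift-invariant. Lower semicontinuity of the seminorm gives $\|\mu\|_q\le1$. The inequality in (a) follows by applying Theorem 2 along subsequences.

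### D.2. The lower bound

It suffices to prove the bound $V_\kappa(\mu)$ for laws with $\|\mu\|_q<1$. Indeed, multiplying $F$ by $c<1$ leaves the risk (6) at least $c^2V_\kappa(\mu)$. This is because observations of $cF$ can be simulated from $cX$ by adding independent noise.

For $\lambda>0$, let $v_\lambda$ be the infimum in (6) for the truncated loss $\min(x^2,\lambda)$. Then
$$v_\lambda\uparrow V_\kappa(\mu)\qquad\text{as }\lambda\to\infty. \tag{D.1}$$
To see this, condition on $\mathcal X$. For any law on the line, near-minimizers of the truncated risk either stay bounded as $\lambda\to\infty$ or have risks tending to infinity. Fatou's lemma gives convergence of the conditional minimal risks. Monotone convergence then gives (D.1).

*The prior.* First let $q<\infty$. Call $(\Psi,\Psi',\dots,\Psi^{(\beta-1)})$ the *jet* of a function $\Psi$. Cut $[0,\infty)$ into segments of length $H$, and put an independent shape with law $\mu$ on each. Set $\Psi=0$ on the negative axis. Fix the polynomial parts by prescribing that the jet of $\Psi$ jumps by $\zeta_s$ at the start of segment $s$. Here the $\zeta_s$ are independent and uniform on $[-M,M]^\beta$.

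We remove each jump on the first $\varepsilon\le1$ units of its segment. There we subtract the polynomial with jet $\zeta_s$, multiplied by a smooth cutoff that falls from one to zero. Call the result $\tilde\Psi$.

By the law of large numbers and Minkowski's inequality, the long-run $L_q$ average of $\tilde\Psi^{(\beta)}$ is at most
$$\|\mu\|_q+C_{M,\varepsilon}H^{-1/q}.$$
This is less than one when $H$ is large. Define
$$\bar\Psi(u)=\ell\int_{u-1/\ell}^u\tilde\Psi,\qquad m(x)=\sigma\ell^{-1/2}\,\bar\Psi(nx/\ell). \tag{D.2}$$
By Jensen's inequality, $m\in\mathcal W$ with probability tending to one. If $\mathrm dX=\tilde\Psi\,\mathrm du+\mathrm dW$, then
$$Y_i=\sigma\sqrt\ell\,\{X(i/\ell)-X((i-1)/\ell)\}$$
follows model (1) exactly, and $\theta_i=R_n^{1/2}\bar\Psi'(i/\ell)$.

*Reduction to one segment.* Fix $i\in I_n$ such that $i/\ell$ lies in segment $s$, at distance at least $|\kappa|+3$ from both ends. When $\kappa=\infty$, use distance $3$ instead.

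Give the estimator the process $X$ up to time $(i+d)/\ell$, or all of $X$ if $\kappa=\infty$. Also give it the shapes of the other segments and all jumps except $\zeta_s$ and $\zeta_{s+1}$. Now undo the smoothing of these two jumps. This changes the signal by at most $CM$ on a set of length $2\varepsilon$. It therefore changes the joint law of data and target by at most $CM\sqrt\varepsilon$ in total variation.

The signal before segment $s$ is known. Estimate the jet at the left end of the segment by a linear estimator that is exact on $\Pi$ and uses the first unit of data. Let $e_0$ be its error. The observed data in the segment are then determined by their contrasts and by $\zeta_s+e_0$.

If $\kappa$ is finite, no data beyond the segment are available. If $\kappa=\infty$, estimate the jet at the right end in the same way, with error $e_1$, and reveal $\zeta_{s+1}-e_1$. Together with the other information, this determines the entire later signal.

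The errors $e_0,e_1$ depend only on the segment's shape and noise. Their marginal laws do not depend on $H$ or $M$. Hence $(\zeta_s+e_0,\ \zeta_{s+1}-e_1)$ is within total variation distance $\omega(M)$ of a uniform vector independent of that shape and noise, where $\omega(M)\to0$ as $M\to\infty$.

Up to these errors in total variation, all the information consists of the observed contrasts of segment $s$ and of independent random variables.

*Passing to the limit.* If $\kappa$ is finite, use stationarity to shift time so that the data end at $\kappa-1/\ell$. The target becomes $\bar F'(\delta_n)$, where the bar denotes the moving average in (D.2) and $\delta_n\to0$. If $\kappa=\infty$, take $\delta_n=0$.

Fix a kernel $\psi$ supported in $[\kappa-2,\kappa-1]$, or in $[-2,-1]$ if $\kappa=\infty$. On the same support, choose $\psi_n\to\psi$ in $L_2$ such that
$$\int\psi_nP=\bar P'(\delta_n),\qquad P\in\Pi.$$
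Condition on the independent variables. The normalized error of any estimator then has the form $X(\psi_n)-\bar F'(\delta_n)+S$, with $S$ measurable for $\mathcal X$. Since $F\in C^1$,
$$X(\psi_n)-\bar F'(\delta_n)\to X(\psi)-F'(0)\quad\text{in probability}. \tag{D.3}$$
The truncated loss is bounded and Lipschitz. So, uniformly over the indices considered, the truncated Bayes risk is at least
$$v_\lambda-\lambda\{CM\sqrt\varepsilon+\omega(M)\}-o(1).$$

These indices form a proportion $1-O(1/H)-o(1)$ of all indices. The event $m\notin\mathcal W$ costs at most $\lambda\cdot o(1)$. Let, in this order, $n\to\infty$, $H\to\infty$, $\varepsilon\to0$, $M\to\infty$ and $\lambda\to\infty$. By (D.1), this proves (b) for $q<\infty$.

For $q=\infty$, use the single segment $[-1,\infty)$, with initial jet uniform on $[-M,M]^\beta$ and no smoothing. Then (D.2) lies in $\mathcal W$ for large $n$, and the same argument applies.

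### D.3. Size of the constant

Under Condition A, Lemma A with $r_0=0$ gives an estimator with maximum risk $O(R_n)$. By (b), $C_\kappa(\beta,q)$ is finite.

Let $\phi\ne0$ be smooth with support in $(0,1)$. For $H\ge w>0$, consider
$$F(u)=A\sum_{j\in\mathbb Z}\chi_j\,\phi\{(u+U-jH)/w\},$$
with independent random signs $\chi_j$ and $U$ uniform on $[0,H]$. Its law is shift-invariant, and
$$\|\mu\|_q=Aw^{-\beta}(w/H)^{1/q}\|\phi^{(\beta)}\|_q.$$

Reveal $U$ and all signs except that of the bump covering the origin. If $A^2w\le1$, the remaining sign has expected posterior variance bounded below. The same is true if $\kappa<0$ and $w\le|\kappa|$, because that bump has not yet been observed. In either case,
$$V_\kappa(\mu)\ge cA^2/(wH).$$

Taking $w=H=1$ and $A$ small proves that $C_\kappa(\beta,q)>0$. For (c), choose $H$ so that $\|\mu\|_q=1$.

- With $A=w^{-1/2}$ and $w\to0$, the lower bound is $cw^{q(\beta+1/2)-3}$. It diverges if $q<6/(2\beta+1)$.
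- With $\kappa<0$, $w=|\kappa|$ and $A\to\infty$, the lower bound is $cA^{2-q}$. It diverges if $q<2$. $\square$

## Appendix E. Proof of Theorem 4

The shift-invariant laws with $\|\mu\|_\infty\le1$ form a compact set. On this set, the infimum in (6) may be restricted to $S$ that are bounded continuous functions of finitely many contrasts. The risk of each such estimator is continuous in $\mu$. Hence $V_\kappa$ is upper semicontinuous, and some $\mu$ satisfies
$$V_\kappa(\mu)=C_\kappa(\beta,\infty)>0.$$
For this $\mu$, let $V^{\rm lin}$ be the infimum in (6) over the estimators $X(\psi)$ with $\psi$ a kernel.

*Linear estimators have constant at least $V^{\rm lin}$.* A linear estimator with finite maximum risk is exact on $\Pi$. Its risk depends on the errors only through their variance, so we may take them to be Gaussian.

Use the prior (D.2) with $\tilde\Psi=cF$ and $c<1$. The normalized error at each index is then the error in (D.3) plus a contrast. The convergence in (D.3) holds in $L_2$, because $F^{(\beta)}$ is bounded. The normalized risk is therefore at least $c^2V^{\rm lin}-o(1)$. Let $c\uparrow1$.

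*We have $V^{\rm lin}>V_\kappa(\mu)$.* Suppose that equality holds. Write $F(\varphi)=\int\varphi F$. The risk of a kernel $\psi$ is
$$\mathrm E\{F(\psi)-F'(0)\}^2+\|\psi\|_2^2.$$
Kernels form an affine set. Along a minimizing sequence $\psi_j$, we therefore have $\psi_j\to\psi$ in $L_2(-\infty,\kappa)$ and $F(\psi_j)-F'(0)\to B$ in $L_2(\mu)$.

The limiting error $e=B+\int\psi\,\mathrm dW$ attains (6), so $\mathrm E(e\mid\mathcal X)=0$. Take a contrast $X(\varphi)$ and test $e$ against $X(\varphi)$ and $\exp\{\mathrm iX(\varphi)\}$. Gaussian integration by parts gives
$$\langle\psi,\varphi\rangle=-\mathrm E\{BF(\varphi)\},\qquad\mathrm E\{Be^{\mathrm iF(\varphi)}\}=-\mathrm i\langle\psi,\varphi\rangle\,\mathrm Ee^{\mathrm iF(\varphi)}. \tag{E.1}$$

Let $\mathcal L$ be the $L_2(\mu)$ closure of these variables $F(\varphi)$. By (E.1),
$$\mathrm E(Be^{\mathrm iA})=\mathrm i\,\mathrm E(BA)\,\mathrm Ee^{\mathrm iA},\qquad A\in\mathcal L. \tag{E.2}$$

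Moreover, $B\in\mathcal L$. Indeed, since $\kappa\ge0$, we may take a kernel $\psi^0$ supported in $[-2,-1]$ and rescale it as $\psi^\varepsilon(u)=\varepsilon^{-2}\psi^0(u/\varepsilon)$. Then $F(\psi^\varepsilon)-F'(0)=O(\varepsilon^{\beta-1})$ uniformly. Thus $F(\psi_j)-F'(0)$ is the limit of $F(\psi_j-\psi^\varepsilon)\in\mathcal L$.

Now fix a contrast $X(\varphi)$ and put $A_0=F(\varphi)$, which is a bounded random variable. Let $b=\mathrm E(BA_0)$, $v=\mathrm EB^2$ and $\chi(s,t)=\mathrm Ee^{\mathrm i(sA_0+tB)}$. Equation (E.2) gives $\partial_t\chi=-(sb+tv)\chi$, so
$$\chi(s,t)=\chi(s,0)\exp(-stb-t^2v/2).$$

If $b\ne0$, take $t=-sb/v$ and use $|\chi|\le1$. This yields
$$|\chi(s,0)|\le\exp\{-s^2b^2/(2v)\}.$$
Then $A_0$ has a real-analytic density, which is impossible for a bounded variable. Hence $b=0$ for every contrast.

It follows that $B$ is orthogonal to $\mathcal L$, so $B=0$. By (E.1), $\psi$ is orthogonal to every compactly supported test function that annihilates $\Pi$. So $\psi$ is a polynomial on $(-\infty,\kappa)$, and since it is square integrable, $\psi=0$. Thus $V^{\rm lin}=0$, contradicting $V^{\rm lin}=C_\kappa(\beta,\infty)>0$. $\square$
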